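\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{a4wide}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\un}{\mathbf{1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Xset}{\mathsf{X}}
\newcommand{\gs}{\gamma_\star}

\begin{document}

\title{Exit time of the Wang-Landau algorithm on three states:\\ a counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fort, Jourdain, Kuhn, Leli\`evre and Stoltz determined how long the Wang-Landau algorithm takes to cross a three-state model, in the limit where the middle state has vanishing probability. We give a short proof of their result, by computing in two ways the expected number of visits to the middle state. The proof applies to the step-sizes $\gs n^{-\alpha}$ for all $\gs>0$ and $\alpha\in(0,1]$, which extends the original range. A separate argument gives the limit law of the crossing time in the same setting.
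\end{abstract}

\section{Introduction}

The Wang-Landau algorithm~\cite{WL} is an adaptive version of the Metropolis-Hastings algorithm, designed for multimodal distributions. It lowers the target probability of the regions where the chain has already spent time, and so pushes the chain out of metastable states. For the convergence of its variants, see~\cite{AL,JR,FJKLS1}.

The gain in efficiency was quantified by Fort, Jourdain, Kuhn, Leli\`evre and Stoltz~\cite{FJKLS} on a model with two likely states, separated by a state with probability of order~$\eps$. As $\eps\to0$, the Metropolis-Hastings chain crosses in a time of order $1/\eps$. With step-sizes $\gs n^{-\alpha}$, the Wang-Landau algorithm crosses in a time of order $|\ln\eps|^{1/(1-\alpha)}$ if $\alpha<1$, and $\eps^{-1/(1+\gs)}$ if $\alpha=1$. This is proved in~\cite{FJKLS} for $\alpha\in(1/2,1]$, and for $\alpha=1/2$ when $\gs<1$. Smaller exponents are tested there numerically, on a two-dimensional model, and exit times of related algorithms are simulated in~\cite{SHUS,partial}. We know of no other proof of the result.

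The proof in~\cite{FJKLS} rests on five lemmas. It cuts the trajectory into its successive sojourns in the initial state, locates the end of the first sojourn, and then shows that the later ones are negligible. This last step conditions on the return times and requires several auxiliary scales to be adjusted to each other. It is also the source of the restrictions on $\alpha$ and~$\gs$.

The purpose of this note is to replace that analysis by one expectation. Counting the \emph{departures} from the middle state shows that it is visited at most three times on average before the crossing. Counting the \emph{arrivals} shows that a late crossing would require many visits. The resulting inequality, Lemma~\ref{lem:count}, holds for every $\eps$ and has the same proof for all $\gs>0$ and $\alpha\in(0,1]$. It uses only the one-step transition probabilities and Markov's inequality. The trajectory is not decomposed, and there are no scales to adjust.

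Several ingredients come from~\cite{FJKLS}, although we prove everything that we use. These are the constant probability of jumping from the middle state to the final one, the role of the number of visits to the middle state, and the products $\Xi_n$ defined below, with their asymptotics. Our lower bound on the crossing time is essentially theirs, and the criterion $\sum_{j<n}\Xi_j\approx1/\eps$ appears in~\cite[Remark~5.4]{FJKLS} as a guess for the length of the first sojourn. Counting events through their conditional probabilities is a classical device, which underlies L\'evy's extension of the Borel-Cantelli lemmas~\cite[Section~12.15]{Williams}. Our contribution is to use it for the upper bound.

Section~\ref{sec:algo} recalls the algorithm, and Section~\ref{sec:results} presents the model and the results. They are proved in Section~\ref{sec:proofs}. Section~\ref{sec:law}, on which nothing else depends, identifies the limit law of the crossing time.

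\section{The Wang-Landau algorithm with deterministic step-sizes}\label{sec:algo}

Let $\pi$ be a probability density on a space $\Xset$, which is divided into strata $\Xset_1,\dots,\Xset_d$. We write $I(x)$ for the index of the stratum containing~$x$. A vector $\theta\in(0,\infty)^d$ of weights defines the biased density
\[
\pi_\theta(x)\propto\frac{\pi(x)}{\theta(I(x))}.
\]
Let $P_\theta$ be the Metropolis-Hastings kernel with target $\pi_\theta$ and a fixed symmetric proposal: a proposed move from $x$ to $y$ is accepted with probability $1\wedge(\pi_\theta(y)/\pi_\theta(x))$.

Fix nonnegative step-sizes $\{\gamma_n,\,n\ge1\}$ and a starting point $X_0$, and set $\theta_0=(1,\dots,1)$. Given the past up to time $n$, the algorithm performs two operations:
\begin{enumerate}[\quad(1)]
\item it samples $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$;
\item it increases the weight of the stratum of $X_{n+1}$, by setting
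\begin{equation}\label{eq:update}
\theta_{n+1}(i)=\theta_n(i)\big(1+\gamma_{n+1}\un_{\Xset_i}(X_{n+1})\big),\qquad i=1,\dots,d.
\end{equation}
\end{enumerate}
We leave the weights unnormalized, since $P_\theta$ depends only on their ratios. They are denoted by $\tilde\theta_n$ in~\cite[Eq.~(5.5)]{FJKLS}.

\section{Results for the three-state model}\label{sec:results}

\subsection{The two dynamics}

Let $\Xset=\{1,2,3\}$ and $\Xset_i=\{i\}$, and let $\pi$ be proportional to $(1,\eps,1)$, where $\eps\in(0,1)$. Each nearest neighbor of the current state is proposed with probability $1/3$, and otherwise the chain does not move. Thus $P_\theta(1,3)=P_\theta(3,1)=0$ and, for $i\in\{1,3\}$,
\begin{equation}\label{eq:kernel}
P_\theta(i,2)=\frac13\left(1\wedge\frac{\eps\,\theta(i)}{\theta(2)}\right),
\qquad
P_\theta(2,i)=\frac13\left(1\wedge\frac{\theta(2)}{\eps\,\theta(i)}\right).
\end{equation}
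The remaining mass lies on the diagonal. We run the algorithm from $X_0=1$, with step-sizes
\begin{equation}\label{eq:gamma}
\gamma_n=\gs n^{-\alpha},\qquad \gs>0,\quad\alpha\in(0,1],
\end{equation}
and study the exit time
\[
T_{1\to3}=\inf\{n\ge0:\ X_n=3\}.
\]
The non-adaptive dynamics is the Markov chain with kernel $P_{(1,1,1)}$. Its hitting time of $3$, starting from $i$, is denoted by $\overline T_{i\to3}$.

\subsection{Statements on the exit times}

For comparison, we begin with the non-adaptive dynamics (see Section~\ref{sec:proofMH} for a proof).

\begin{prop}[{\cite[Proposition~3.1]{FJKLS}}]\label{prop:MH}
One has $\EE(\overline T_{1\to3})=6/\eps+3$. As $\eps\to0$, the random variable $\eps\overline T_{1\to3}/6$ converges in distribution to the exponential law with mean~$1$.
\end{prop}

The main result is the following (see Sections~\ref{sec:proofWL} and~\ref{sec:prooflemma} for the proof). For $\alpha<1$, we write $C_\star=\big((1-\alpha)/\gs\big)^{1/(1-\alpha)}$.

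\begin{prop}\label{prop:WL}
Let the step-sizes be given by~\eqref{eq:gamma}, with any $\gs>0$ and $\alpha\in(0,1]$. Then
\begin{equation}\label{eq:window}
\lim_{\eps\to0}\PP\big(a(\eps)<T_{1\to3}<b(\eps)\big)=1
\end{equation}
for the following functions $a$ and $b$.
\begin{itemize}
\item If $\alpha\in(0,1)$,
\[
a(\eps)=C_\star\big(|\ln\eps|-\beta(\eps)\big)^{1/(1-\alpha)},\qquad
b(\eps)=C_b\,|\ln\eps|^{1/(1-\alpha)},
\]
where $C_b>C_\star$, $0\le\beta(\eps)\le|\ln\eps|$ and $|\ln\eps|^{\alpha/(1-\alpha)}\rme^{-\beta(\eps)}\to0$. In particular, $|\ln\eps|^{-1/(1-\alpha)}\,T_{1\to3}$ converges to $C_\star$ in probability.
\item If $\alpha=1$,
\[
a(\eps)=f(\eps)\,\eps^{-1/(1+\gs)},\qquad b(\eps)=g(\eps)\,\eps^{-1/(1+\gs)},
\]
where $f$ and $g$ are positive, $f(\eps)\to0$ and $g(\eps)\to\infty$.
\end{itemize}
\end{prop}

The convergence in probability follows from~\eqref{eq:window} by taking $C_b$ close to $C_\star$ and $\beta(\eps)=\delta|\ln\eps|$ with $\delta>0$ small. Proposition~\ref{prop:WL} contains both~\cite[Proposition~3.2]{FJKLS} (take $f=1/g$ when $\alpha=1$) and its sharper form~\cite[Proposition~5.1]{FJKLS}. The cases $\alpha<1/2$, and $\alpha=1/2$ with $\gs\ge1$, are not covered by those statements.

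\section{Proofs of the results of Section~\ref{sec:results}}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:MH}}\label{sec:proofMH}

We use the standard first-step analysis. For $s\ge0$, let $\varphi_i(s)=\EE\big((1+s)^{-\overline T_{i\to3}}\big)$. Then
\[
(1+s)\varphi_1=\Big(1-\frac\eps3\Big)\varphi_1+\frac\eps3\varphi_2,
\qquad
(1+s)\varphi_2=\frac{\varphi_1+\varphi_2+1}{3},
\]
so that $\varphi_1(s)=\big(1+(6/\eps+3)s+9s^2/\eps\big)^{-1}$. Differentiating at $s=0$ gives the mean. Taking $s=\rme^{\lambda\eps/6}-1$ with $\lambda\ge0$ shows that the Laplace transform of $\eps\overline T_{1\to3}/6$ tends to $1/(1+\lambda)$, which is that of the exponential law. \qed

\subsection{Proof of Proposition~\ref{prop:WL}}\label{sec:proofWL}

From now on we write $T=T_{1\to3}$. For $n\ge0$, define the deterministic quantities
\[
\Xi_n=\prod_{k=1}^n(1+\gamma_k),\qquad p_n=1\wedge(\eps\,\Xi_n),\qquad H_n=\sum_{j=0}^{n-1}p_j,
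\]
with $\Xi_0=1$ and $H_0=0$. A chain which has stayed in state $1$ up to time $n$ accepts a move to state $2$ with probability $p_n$. The next lemma, proved in Section~\ref{sec:prooflemma}, says that the exit takes place while $H_n$ is of order one.

\begin{lemma}\label{lem:count}
For all $\eps\in(0,1)$ and all integers $n,k\ge1$,
\[
\PP(T\le n)\le\frac{H_n}{3},
\qquad
\PP(T\ge n)\le\frac3k+\frac{9(1+\gs)^{2k}}{H_n}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:WL}]
The first bound of the lemma is also true for $n=0$. In the second, we may let $\eps\to0$ and then $k\to\infty$. It is therefore enough to check that
\begin{equation}\label{eq:goal}
H_{\lfloor a\rfloor}\to0\qquad\text{and}\qquad H_{\lceil b\rceil}\to\infty
\end{equation}
as $\eps\to0$, where $a=a(\eps)$ and $b=b(\eps)$. We use the bounds
\begin{equation}\label{eq:H}
(n-m)\,p_m\le H_n\le\gs^{-1}\,n^\alpha\,\eps\,\Xi_n,\qquad 0\le m\le n.
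\end{equation}
The left one holds because $p_j$ is nondecreasing. The right one follows by summing $\Xi_j=(\Xi_{j+1}-\Xi_j)/\gamma_{j+1}\le\gs^{-1}n^\alpha(\Xi_{j+1}-\Xi_j)$ over $j<n$.

\smallskip
\emph{Case $\alpha<1$.} We have $\ln\Xi_n\le\sum_{k=1}^n\gamma_k\le\gs\int_0^nx^{-\alpha}\,dx=(n/C_\star)^{1-\alpha}$, and all these quantities are equivalent as $n\to\infty$. The inequality gives $\eps\,\Xi_{\lfloor a\rfloor}\le\rme^{-\beta(\eps)}$. Fix $c\in(C_\star/C_b,1)$ and let $m=\lfloor cb\rfloor$. The equivalence gives $\ln\Xi_m\sim(cC_b/C_\star)^{1-\alpha}|\ln\eps|$, so that $p_m=1$ for small~$\eps$. By~\eqref{eq:H},
\[
H_{\lfloor a\rfloor}\le\gs^{-1}C_\star^\alpha\,|\ln\eps|^{\alpha/(1-\alpha)}\rme^{-\beta(\eps)}\to0,
\qquad
H_{\lceil b\rceil}\ge(1-c)\,b\to\infty.
\]

\emph{Case $\alpha=1$.} Since $\ln(1+\gs/k)=\gs/k+\mathrm O(k^{-2})$, there are constants $c_1,c_2>0$ such that $c_1n^{\gs}\le\Xi_n\le c_2n^{\gs}$ for $n\ge1$. Let $m=\lfloor b/2\rfloor$, which is at least $b/4$ for small $\eps$. By~\eqref{eq:H},
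\[
H_{\lfloor a\rfloor}\le\gs^{-1}c_2\,f(\eps)^{1+\gs}\to0,
\qquad
H_{\lceil b\rceil}\ge\tfrac12\min\big(b,\ c_14^{-\gs}g(\eps)^{1+\gs}\big)\to\infty.
\]
Thus~\eqref{eq:goal} holds in both cases.
\end{proof}

\subsection{Proof of the counting lemma}\label{sec:prooflemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $N=\sum_{j\ge0}\un_{\{j<T,\,X_j=2\}}$ be the number of visits to state $2$ before the exit. Before time $T$, each update~\eqref{eq:update} acts on the weight of state $1$ or on that of state~$2$. Hence, on the event $\{j<T\}$,
\begin{equation}\label{eq:weights}
\theta_j(1)\,\theta_j(2)=\Xi_j,\qquad\theta_j(3)=1,\qquad1\le\theta_j(2)\le(1+\gs)^N.
\end{equation}
On the same event, \eqref{eq:kernel} then gives
\begin{equation}\label{eq:onestep}
\frac{p_j}{3\,\theta_j(2)^2}\le P_{\theta_j}(1,2)\le\frac{p_j}3,
\qquad P_{\theta_j}(2,2)\ge\frac13,
\qquad P_{\theta_j}(2,3)=\frac13.
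\end{equation}
If $T\le n$, the chain jumps from $1$ to $2$ between times $j$ and $j+1$ for some $j<n\wedge T$. A union bound yields $\PP(T\le n)\le\sum_{j<n}p_j/3=H_n/3$.

For the second inequality, we compute $\EE(N)$ in two ways. Consider first the step which follows each visit. State $3$ can only be entered from state $2$, with probability $1/3$, so
\[
\EE(N)=\sum_{j\ge0}\PP(j<T,\,X_j=2)=3\sum_{j\ge0}\PP(T=j+1)\le3.
\]
Consider now the step which precedes each visit. On $\{j<T\}$, whether $X_j=1$ or $X_j=2$, \eqref{eq:onestep} shows that $P_{\theta_j}(X_j,2)\ge p_j/(3\,\theta_j(2)^2)$. Therefore
\[
\EE(N)\ge\sum_{j=0}^{n-1}\PP(j<T,\,X_{j+1}=2)
\ge\sum_{j=0}^{n-1}\frac{p_j}{3}\,\EE\left(\frac{\un_{\{j<T\}}}{\theta_j(2)^2}\right)
\ge\frac{H_n}{3(1+\gs)^{2k}}\,\PP(T\ge n,\,N\le k).
\]
In the last step, we restricted each expectation to $\{T\ge n,\,N\le k\}$ and used~\eqref{eq:weights}. The two displays give $\PP(T\ge n,\,N\le k)\le9(1+\gs)^{2k}/H_n$, and Markov's inequality gives $\PP(N>k)\le3/k$. Adding these two bounds ends the proof.
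\end{proof}

\section{Discussion of the limit law of the exit time}\label{sec:law}

The proof of the main result is now complete. In this section, we show that following the same arrivals and departures step by step also gives the limit law.

\begin{prop}\label{prop:law}
Let the step-sizes be given by~\eqref{eq:gamma}.
\begin{itemize}
\item If $\alpha\in(0,1)$, let $n_\eps=\min\{n\ge1:\ \eps\,\Xi_n\ge6\gamma_n\}$. For all $t\in\mathbb R$,
\[
\lim_{\eps\to0}\PP\big(\gamma_{n_\eps}(T_{1\to3}-n_\eps)>t\big)=\exp(-\rme^t).
\]
\item If $\alpha=1$, then for all $t>0$,
\[
\lim_{\eps\to0}\PP\big(\eps^{1/(1+\gs)}\,T_{1\to3}>t\big)=\exp\left(-\frac{t^{1+\gs}}{6\,\Gamma(2+\gs)}\right).
\]
\end{itemize}
\end{prop}

These Gumbel and Weibull laws are what the exponential law of Proposition~\ref{prop:MH} becomes under the change of time $n\mapsto\sum_{j<n}\Xi_j$. Rescaling time by the accumulated bias is the principle of hyperdynamics~\cite{Voter} and of infrequent metadynamics~\cite{TP}, and the corresponding survival probabilities are used as approximations in~\cite{PR,MSCH}. In the three-state model, the error can be bounded explicitly.

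\begin{lemma}\label{lem:survival}
If $\eps\,\Xi_n\le1$, then
\[
0\le\PP(T>n)-\prod_{j=0}^{n-1}\Big(1-\frac{\eps\,\Xi_j}{6}\Big)\le\frac32\,\eps\,\Xi_n.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:law}]
By Lemma~\ref{lem:survival}, if $n=n(\eps)$ is such that $\eps\,\Xi_n\to0$ and $\eps\sum_{j<n}\Xi_j\to x<\infty$, then $\PP(T>n)\to\rme^{-x/6}$.

For $\alpha=1$, Stirling's formula gives $\Xi_n=\frac{\Gamma(n+1+\gs)}{n!\,\Gamma(1+\gs)}\sim\frac{n^{\gs}}{\Gamma(1+\gs)}$. Both conditions thus hold for $n=\lfloor t\,\eps^{-1/(1+\gs)}\rfloor$, with $x=t^{1+\gs}/\Gamma(2+\gs)$.

For $\alpha<1$, let $A_n=\Xi_n/\gamma_n$. Then $A_{n+1}-A_n=\Xi_n(1+\gamma_{n+1}^{-1}-\gamma_n^{-1})\sim\Xi_n$, so that $\sum_{j<n}\Xi_j\sim A_n$ and $A_{n+1}/A_n\to1$. Since $n_\eps\to\infty$, it follows that $\eps A_{n_\eps}\to6$. Take $n=\lfloor n_\eps+t/\gamma_{n_\eps}\rfloor$. As $n/n_\eps\to1$, we have $\ln(1+\gamma_k)\sim\gamma_{n_\eps}$ uniformly for $k$ between $n_\eps$ and $n$, whence $\Xi_n/\Xi_{n_\eps}\to\rme^t$. Therefore $\eps A_n\to6\rme^t$ and $\eps\,\Xi_n=\gamma_n\,\eps A_n\to0$. Both conditions hold, with $x=6\rme^t$.
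\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:survival}]
For $j\le n$ we have $p_j=\eps\,\Xi_j$. By~\eqref{eq:kernel} and~\eqref{eq:weights}, on $\{j<T\}$ the three moves from state $2$ are equally likely, and $P_{\theta_j}(1,2)=p_j/(3\,\theta_j(2)^2)$. Set
\[
q_j=\PP(j<T,\,X_j=2),\qquad
r_j=\EE\left(\frac{\un_{\{j<T,\,X_j=1\}}}{\theta_j(2)^2}\right),\qquad
w_j=\PP(T>j)-\frac{q_j}2.
\]
Then $q_0=0$ and $w_0=1$. Since $\PP(T=j+1)=q_j/3$, we obtain, for $j<n$,
\begin{equation}\label{eq:rec}
q_{j+1}=\frac{q_j+p_jr_j}{3},\qquad w_{j+1}=w_j-\frac{p_jr_j}{6}.
\end{equation}
As $r_j\le1$ and $p_j$ is nondecreasing, induction gives $q_{j+1}\le p_j/2$. Next, we have $1-\theta_j(2)^{-2}\le2\ln\theta_j(2)\le2\sum_{i=1}^j\gamma_i\un_{\{X_i=2\}}$, and $2\gamma_iq_i\le\gamma_ip_{i-1}=p_i-p_{i-1}$. Hence
\[
0\le w_j-r_j=\frac{q_j}2+\EE\Big(\un_{\{j<T,\,X_j=1\}}\big(1-\theta_j(2)^{-2}\big)\Big)
\le\frac{q_j}{2}+2\sum_{i=1}^j\gamma_iq_i\le\frac54\,p_n.
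\]
Let $D_j=w_j-\prod_{i=0}^{j-1}(1-p_i/6)$. By~\eqref{eq:rec},
\[
D_0=0,\qquad D_{j+1}=\Big(1-\frac{p_j}6\Big)D_j+\frac{p_j}6\,(w_j-r_j).
\]
The right-hand side is a convex combination, so $0\le D_n\le5p_n/4$ by induction. The difference to be estimated is $D_n+q_n/2$, and $0\le q_n/2\le p_n/4$.
\end{proof}

\end{document}
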